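# Limits on Speeding up the Convergence of Memoryless Real-Time Search

Claude

*Autonomous unpublished manuscript*

## Abstract

FALCONS often converges faster than Learning Real-Time A\* (LRTA\*) because it uses learned g-values as well as h-values to select successors. In this paper, we determine how much such successor-selection rules can gain in the worst case. We consider all memoryless methods, including randomized ones, that act on local g- and h-values rather than state names, keep these values consistent without lowering them, and follow a shortest path when the values are perfectly informed.

We construct undirected unit-cost domains with $n$ states and solution cost $d$ that are hard for every such method that has lookahead one and raises h-values at local minima. The method needs at least $n-d-O(n^{3/4})$ trials in expectation before it first follows a shortest path, while LRTA\* needs fewer than $n$. If $d\to\infty$ and $d=o(n)$, it saves no fixed percentage of either the trials or the travel cost of LRTA\* on these domains, although backtracking needs only one trial and $O(n)$ moves. We also prove lower bounds of $\Omega(n)$ trials in gridworlds with the Manhattan distance (for lookahead one and the h-updates of LRTA\*) and of $\Omega(n/r)$ trials in general undirected domains for lookahead $r$.

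## Introduction

LRTA\* (Korf 1990) learns a shortest path by traveling repeatedly from the start to the goal and correcting its distance estimates on the way. Furcy and Koenig (2000) showed that the choice of successors strongly affects how long this takes. Their method, FALCONS, also learns estimates of the distances from the start and moves to successors with smallest f-values. In undirected unit-cost benchmarks, it saved up to about sixty percent of the travel cost and seventy percent of the trials, without a larger lookahead. They proposed the design of further successor-selection rules as a way to gain more.

The lower bounds that we know of do not say how far this approach can go. Koenig and Simmons (1996) gave tight bounds for the first trial of particular methods. Sturtevant and Bulitko (2016) derived bounds on travel from the amount by which the h-values must rise. Bulitko and Lee (2006) and Bulitko and Bulitko (2009) analyzed whole classes of methods, as we do, but studied completeness, eventual convergence, and solution cost.

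We prove lower bounds that hold for all memoryless successor-selection rules at once, under assumptions that LRTA\* and FALCONS both satisfy. For lookahead one, LRTA\* turns out to have the smallest possible worst-case number of trials, up to a factor of $1+o(1)$. The reason is not that there is much to learn. Our main example has h-values that are within two of the goal distances, yet it can force $\Omega(n^2)$ moves. The reason is that a memoryless method must act greedily wherever the values *look* perfectly informed, and thus cannot undo a wrong step. We then extend the result to gridworlds and larger lookaheads, and examine what memory changes.

## Definitions

A *domain* is a finite connected undirected graph with edge costs $c(s,s')>0$ and two distinct states, the start and the goal. Each state has a fixed ordering of its neighbors, which can be used to break ties. We write $n$ for the number of states, $sd(s)$ and $gd(s)$ for the start and goal distances of $s$, and $d$ for the goal distance of the start.

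Each state has values $g(s)\ge0$ and $h(s)\ge 0$. They are *consistent* if $g(s_{start})=h(s_{goal})=0$ and neither value differs by more than $c(s,s')$ across any edge $(s,s')$. Consistency implies $g\le sd$ and $h\le gd$. The values are *perfectly informed* if $g=sd$ and $h=gd$.

For lookahead $r\ge1$, a state is *interior* if it is at most $r-1$ edges from the current state. The *view* consists of:

- the interior states and their neighbors, with their values;
- the edges at interior states, with their costs and orderings;
- marks on the current state and, if they are visible, on the start and the goal;
- the numbers $h(s_{start})$ and $g(s_{goal})$.

States carry no names. A *memoryless method* maps the view and fresh random bits to new values for the interior states and a neighbor to move to. In the goal, it only updates values.

A *trial* leads from the start to the goal, and values persist between trials. A trial is *optimal* if its cost is $d$. We write $W$ for the number of trials before the first optimal one and $C$ for their total cost. Both are infinite if no optimal trial occurs. Lower bounds on $W$ and $C$ are therefore lower bounds on the trials and the travel cost to convergence.

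## Assumptions

We make two assumptions about the methods.

**A1.** Values never decrease, and consistent values remain consistent.

**A2.** In every domain with perfectly informed values, the first trial is optimal with probability one.

Perfectly informed values cannot change under A1, so all trials then have the same distribution. Hence every memoryless method that satisfies A1 and always converges to a shortest path satisfies A2. Theorem 2 uses a third assumption.

**A3.** If the current state $s$ is not the goal and $h(s)<c(s,s')+h(s')$ for all neighbors $s'$, then the method raises $h(s)$ by some positive amount.

LRTA\* satisfies all three with lookahead one. So do TB-LRTA\*, FALCONS, and FALCONS without g-updates (Furcy & Koenig 2000).

Our hard domains have unit costs and consistent initial values. With $F:=h(s_{start})$, these values satisfy

$$g(s_{goal})=F,\qquad g\le F,\qquad h\le F,\qquad g+h\ge F. \tag{1}$$

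They therefore come from a single admissible heuristic, as Furcy and Koenig require. Indeed, $H(u,u'):=\max(|g(u)-g(u')|,|h(u)-h(u')|)$ gives $g=H(s_{start},\cdot)$ and $h=H(\cdot,s_{goal})$.

## Learning Real-Time A\*

In this section, we describe our two baselines. In state $s$, LRTA\* sets $h(s):=\min_{s'}(c(s,s')+h(s'))$ and moves to a neighbor that attains the minimum. The following bound uses standard arguments (compare Shimbo & Ishida 2003), and we do not claim it as new.

**Theorem 1** *Let the initial h-values be consistent and satisfy $gd-h\le e$. Then LRTA\* has $W\le n-1$ and $C\le(n-1)(d+e)$, no matter how it breaks ties.*

**Proof:** After each update, the cost of the move from $s$ to $s'$ is $h(s)-h(s')$. Summing shows that a trial costs the value of $h(s_{start})$ at its beginning, which is at most $d$, plus all increases made during the trial. Thus, a suboptimal trial raises some value.

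Let $s$ be the last state raised in such a trial. The rest of the trial reaches the goal at cost $h(s)$, so $h(s)$ has just become exact. This happens at most once for each state other than the goal. The increases over all trials sum to at most $(n-1)e$. ∎

The second baseline is SLA\* (Shue & Zamani 1993), which is not memoryless. It keeps its path on a stack and steps back whenever it raises an h-value outside of the start. Its first trial ends with a shortest path on the stack, which later trials repeat if ties are broken by the fixed orderings. With unit costs and integer values, every step back comes with an increase of at least one, and the other moves outnumber the steps back by $d$. Its first trial thus costs at most $d+2ne$.

## Forced Moves

In this section, we show that A2 constrains a method even when its values are not perfectly informed.

**Lemma 1** *Suppose that a view occurs at a state $s\neq s_{goal}$ of some domain with perfectly informed values, and that $s$ lies on every shortest path from the start to the goal there. Whenever a memoryless method that satisfies A1 and A2 has this view, with probability one it changes no value and moves to a neighbor $u$ with $h(u)=h(s)-c(s,u)$.*

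**Proof:** In that domain, no value can change, and the method visits $s$ with probability one. Any other move from $s$ would make the trial suboptimal. The behavior of the method depends only on the view. ∎

In a unit-cost domain, a neighbor of $s$ is *ahead* if its values are $(g(s)+1,h(s)-1)$ and *behind* if they are $(g(s)-1,h(s)+1)$. We call $s\ne s_{goal}$ *settled* if:

- $g(s)+h(s)=h(s_{start})$;
- some neighbor is ahead;
- some neighbor is behind, unless $s$ is the start;
- no neighbor has the same pair of values as $s$.

**Lemma 2** *Let the current values of a unit-cost domain be consistent and satisfy (1). Assume that the g-values are integers, that only the start has g-value zero, and that only the goal has h-value zero. In a settled state, a memoryless method with lookahead one that satisfies A1 and A2 changes no value and moves to a neighbor ahead.*

**Proof:** We build the domain that Lemma 1 requires. Keep the settled state $s$, its neighbors, the start, and the goal, with their values. Keep only the edges at $s$, in their order. For each neighbor $u$ other than the start and the goal:

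- if $g(u)\le g(s)$, join $u$ to the start by an edge of cost $g(u)$;
- if $h(u)<h(s)+1$, join $u$ to the goal by an edge of cost $h(u)$.

No new edge touches $s$, because $s$ is not the goal and all neighbors of the start have g-value one. The view at $s$ is thus unchanged.

By (1), $0\le F-h(u)\le g(u)$ and $0\le F-g(u)\le h(u)$. The values are therefore consistent on the new edges, so $g\le sd$ and $h\le gd$. Conversely, $s$ is the start or is reached at cost $g(s)$ through a neighbor behind, and it reaches the goal at cost $h(s)$ through a neighbor ahead. This gives a path of cost $F$ from the start to the goal. Every remaining state $u$ is reached at cost $g(u)$, and reaches the goal at cost $h(u)$, either by a new edge or through $s$. Hence the values are perfectly informed.

A shortest path that avoids $s$ would consist of two new edges at one neighbor $u$, with $g(u)+h(u)=F$. The conditions for these edges give $g(s)-1<g(u)\le g(s)$. Then $u$ has the same values as $s$, which is excluded.

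Lemma 1 now forces a move to a neighbor with h-value $h(s)-1$. By (1) and consistency, this neighbor is ahead. ∎

If the h-values are integers, the new edges can be replaced with unit-cost paths. For methods that keep integer values, A2 is thus needed only in unit-cost domains.

## A Lower Bound: A Naive Approach

Lemma 2 suggests the following trap. Lead the method into a local minimum of the h-values that has two neighbors with identical values. One is the way back. The other is a settled decoy, from which the method is forced to the goal. Each trap then ends a trial with probability one half.

This does not match Theorem 1, for two reasons. The probability must be close to one, so each trap needs many decoys. Almost all states must be traps, so the traps must share their decoys. But a shared decoy has other traps ahead of it, which the method could visit without ending the trial. We solve this problem by hiding those traps among a second layer of decoys.

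## A Lower Bound: The Final Version

We choose the orderings at random before the first trial, as Furcy and Koenig did in their experiments.

**Theorem 2** *Let $d\ge6$ and $n-d>21n^{3/4}$. There is an undirected unit-cost graph with $n$ states, solution cost $d$, and consistent integer initial values with $gd-h\le2$, for which the following holds. If the orderings are independent and uniformly random, then every memoryless method with lookahead one that satisfies A1–A3 has*

$$E[W]\ge n-d-21n^{3/4}\qquad\text{and}\qquad E[C]\ge(d+1)\,(n-d-21n^{3/4}).$$

On the same domain, LRTA\* has $W<n$ and $C<n(d+2)$. The bounds on $W$ agree up to a factor of $1+o(1)$ if $d=o(n)$, and so do the bounds on $C$ if also $d\to\infty$. For $d=\lfloor n/2\rfloor$, every such method travels at least $(1/4-o(1))n^2$ in expectation. SLA\* needs one trial and at most $5n$ moves.

**Proof:** Let $F:=d-1$, $k:=\lceil n^{3/4}\rceil$, $t:=\lceil n^{1/4}\rceil$, $m:=n-d-4-2k$, and $D:=\lceil mt/k\rceil$.

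**The domain:** Figure 1 shows the domain. The set $V$ contains $m$ traps, and the sets $X$ and $Y$ contain $k$ decoys each. A line stands for all edges between its two ends, except between $V$ and $X$. There, each trap has $t$ neighbors in $X$, assigned cyclically, so that each state of $X$ has at most $D$ neighbors in $V$.

```
start - p - a - V - X - Y - z4 - ... - zF = goal
  |                 |       |
  |                 b       |
  +--- q1 - q2 - q3 - q4 ---+
```

| states | start | $p,b$ | $a,X$ | $V,Y$ | $z_i$ | $q_i$ |
|---|---|---|---|---|---|---|
| $g$ | $0$ | $1$ | $2$ | $3$ | $i$ | $i$ |
| $h$ | $F$ | $F-1$ | $F-2$ | $F-3$ | $F-i$ | $F+1-i$ |

*Figure 1: The Domain of Theorem 2*

There are $m+2k+d+4=n$ states, and the values satisfy the hypotheses of Lemma 2. The path through the $q_i$ costs $F+1=d$. Every trial that begins with a move to $p$ costs at least $d+1$. The h-values are exact except at the start, $p$, $a$, and $V$, where the error is at most two.

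**All moves outside of the traps are forced:** Consider the *phase* that lasts until the method arrives at the last unvisited trap. We show by induction over its steps that the method never visits $b$ or any $q_i$, never revisits a trap, and changes only the h-values of visited traps.

The start, $p$, and all states of $X$ and $Y$ are settled, as are $z_4,\dots,z_{F-1}$. So is $a$, because an unvisited trap is ahead of it. By Lemma 2, the method changes nothing in these states and moves ahead, which never leads to $b$ or a $q_i$. In the goal, consistency prevents any change.

In an unvisited trap $v$, all neighbors have the values $(2,F-2)$. By A1 and A3, $g(v)$ stays three and $h(v)$ rises to a value in $(F-3,F-1]$. Then $v$ is no longer ahead of any state, and the hypotheses of Lemma 2 still hold. This completes the induction.

Each of the first $m-1$ visits to a trap is therefore followed by exactly one of three events:

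1. A *return*: the method moves to $a$ and then to a new trap.
2. A *hit*: it moves to $X$ and then to a new trap.
3. An *exit*: it moves to $X$, then to $Y$, and on to the goal. The next trial leads through $p$ and $a$ to a new trap.

Let $R$, $K$, and $T$ count the returns, hits, and exits, so that $R+K+T=m-1$. The first $T+1$ trials all begin with a move to $p$. Hence

$$W\ge T+1=m-R-K. \tag{2}$$

**Returns are rare:** When the method arrives at a trap, the ordering of that trap has not appeared in any earlier view. The current view does not depend on it either, since all $t+1$ neighbors have the same values. The selected position thus holds $a$ with probability $1/(t+1)$, and $E[R]\le m/(t+1)$.

**Hits are rare:** Fix $x\in X$, and let $K_x$ and $T_x$ count the hits and exits through $x$. Call a neighbor of $x$ *revealed* if it is $b$, a visited trap, or a state of $Y$ that the method has entered from $x$. All other neighbors have had the values $(3,F-3)$ throughout. Permuting them in the ordering of $x$ changes no view and no move so far. Given the history and the positions of the revealed neighbors, they are therefore arranged uniformly at random in the remaining positions.

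Suppose that the method is in $x$ and has made fewer than $k/2$ exits through $x$. If it selects a revealed neighbor, that neighbor is ahead and thus in $Y$. Otherwise, it obtains a uniformly random unrevealed neighbor. At most $D$ of these are traps, and more than $k/2$ are in $Y$. In both cases, the conditional probability of a hit is at most $2D/k$ times that of an exit. Summing over these steps bounds the expected number of their hits by $(2D/k)E[T_x]$.

Any other hits through $x$ number at most $D$ and occur only if $T_x\ge k/2$. By Markov's inequality, they also contribute at most $(2D/k)E[T_x]$. Summing over $x$ gives

$$E[K]\le \frac{4D}{k}E[T]\le\frac{4Dm}{k}.$$

**Almost every trap costs a trial:** We have $m\ge n-d-8n^{3/4}$ and $m/(t+1)\le n^{3/4}$. Also $D\le3n^{1/2}$, so $4Dm/k\le12n^{3/4}$. Now (2) yields the bound on $E[W]$. The bound on $E[C]$ follows because every suboptimal trial costs at least $d+1$. ∎

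## Gridworlds

The domain of Theorem 2 has large degrees and tailored initial values. In this section, we show that a linear bound needs neither. We begin with two lemmas that the next section uses as well.

A unit-cost domain is *layered* if its states have levels in $\{0,\dots,F\}$, edges join consecutive levels, the start has level $0$, the goal has level $F$, and initially $g=\text{level}$ and $h=F-\text{level}$. A move is *forward* if it increases the level and *backward* otherwise. If $d=F$, then SLA\* performs a depth-first search along forward edges and needs at most $2n$ moves.

**Lemma 3** *In a layered domain and under A1, $h(s)$ keeps its initial value as long as some forward path from $s$ ends in the goal or in a state that has never been interior. The same holds for $g(s)$ with backward paths and the start.*

**Proof:** The value at the end of the path is unchanged. Consistency along the path bounds the value at $s$ by its initial value. ∎

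The second lemma hides the shortest path in one of $m$ *rooms*. A room is *entered* when the method first arrives at one of its designated entry states.

**Lemma 4** *Let $G_0,\dots,G_m$ be domains with the following properties.*

*(a) For $i\ge1$, the executions in $G_0$ and $G_i$ with the same random choices coincide until room $i$ is entered, and every shortest path of $G_i$ contains an entry state of room $i$.*

*(b) Whenever a room is entered in $G_0$ while another room remains unentered, then with probability at least $1/2$, given the execution so far, no further room is entered in the same trial.*

*Then $E[W]\ge(m-1)/4$ in some $G_i$ with $i\ge1$.*

**Proof:** If, with positive probability, some room $i$ is never entered in $G_0$, then $E[W]=\infty$ in $G_i$. Otherwise, consider the $j$th room entered, for $j<m$. With probability at least $1/2$, it is the last one entered in its trial. That trial then counts towards $W$ in the $m-j$ domains whose rooms are still unentered. Different $j$ give different trials. The $m$ expectations thus sum to at least $\sum_j(m-j)/2=m(m-1)/4$. ∎

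In the next theorem, neighbors are ordered by compass direction, and views also contain the coordinates of their cells, the start, and the goal.

**Theorem 3** *Consider a memoryless method with lookahead one for four-connected unit-cost gridworlds. Assume that it satisfies A1 and A2 in gridworlds and updates h-values as LRTA\* does. Then there are arbitrarily large gridworlds, initialized with Manhattan distances, in which $E[W]=\Omega(n)$ and $E[C]=\Omega(n^2)$, while SLA\* needs at most $2n$ moves.*

**Proof:** Use columns $0,\dots,6m+3$ and rows $0,\dots,7$, with the start at $(0,0)$ and the goal at $(6m+3,7)$. The Manhattan distances make this a layered domain with $F=6m+10$, where north and east are forward. Rows 0 and 7 are open. Room $i$ occupies rows 1 to 6 of columns $6i-2$ to $6i+2$ and has one of the layouts of Figure 2. All other cells are blocked.

```
row 6    # . # # .        # # . # .
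row 5    # . # # .        # # D # .
row 4    b w v D .        . . v # .
row 3    # # . # #        . # w . .
row 2    # # . # #        . # b # #
row 1    # # . # #        . # # # #
```

*Figure 2: The Two Rooms (`#` is blocked and `D` is a door)*

All doors are blocked in $G_0$, and only door $i$ is open in $G_i$. The entry state of a room is $v$. In $G_i$, we have $d=F$, and every shortest path passes through the cell $v$ of room $i$.

With the door blocked and initial values, the view at $v$ is the same in both layouts. The method moves west or south. For each room, choose the layout in which it moves to $w$ with probability at least $1/2$.

Consider $G_0$ while some room is unentered, so that $h(s_{start})=F$ by Lemma 3. We claim that, after a move from $v$ to $w$, the method moves forward to the goal and changes no value. By induction over the steps, it suffices to give a gridworld for Lemma 1 for each view on the way.

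- At $w$, the update of $v$ has made $h(v)=h(w)+1$, and all other visible values are initial. Take a forward path from the start to the goal through $b$, $w$, and the next two cells of the corridor that leads from $w$ to row 7 avoiding $v$. Add $v$, which is then adjacent only to $w$.
- At a cell with one backward and one forward neighbor, take a forward path from the start to the goal through these three cells.
- At a cell $(x,7)$ with two backward neighbors, take row 7 together with the boundary of the rectangle with corners $(0,0)$ and $(x,7)$.

In each case, the perfectly informed values reproduce the view, and the current cell is on every shortest path. In the goal, consistency prevents any change. This proves the claim.

Consequently, the method never moves into a room from row 7 and can see a door only from $v$. This gives property (a) of Lemma 4. By Lemma 3, the view on the first arrival at $v$ has initial values, so the choice of layout gives property (b). Hence some $G_i$ has $E[W]\ge(m-1)/4$ and $E[C]\ge F(m-1)/4$. Finally, $n=\Theta(m)$. ∎

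## Larger Lookaheads

A method with a larger lookahead can see a dead end early, explore around it, and record arbitrary information in the real values that it raises. Even so, it gains at most a factor proportional to its lookahead.

**Theorem 4** *For every $r\ge1$ and every memoryless method with lookahead $r$ that satisfies A1 and A2, there are arbitrarily large layered domains with $h(s_{start})=d$ in which $E[W]=\Omega(n/r)$ and $E[C]=\Omega(n^2/r)$, with absolute constants. Conversely, one such method has $W\le n/r$ in every unit-cost domain with consistent initial values and $h(s_{start})=d$.*

**Proof:** We first construct the domains for Lemma 4.

**The domains:** Let $m\ge2$. We define a skeleton, in which $1\le i\le m$ and $j\in\{1,2\}$.

- Level 0 contains the start and states $b_{ij}$.
- Level 1 contains states $a_i$, joined to the start, and $w_{ij}$, joined to $b_{ij}$.
- Level 2 contains states $v_{ij}$, joined to $a_i$ and $w_{ij}$.
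- Level 3 contains dead ends $e_{ij}$, joined to $v_{ij}$, and a state $o$.
- A path $z_2,\dots,z_{m+4}$ ends in the goal, with $z_l$ on level $l$. All $w_{ij}$ are joined to $z_2$, and $o$ is joined to $z_4$.

Replace each edge with a *corridor* of $2r+2$ edges. This gives a layered domain $G_0$ with $F=(m+4)(2r+2)$ and $n=\Theta(mr)$. To obtain $G_i$, identify $o$ with $e_{i1}$, which makes $d=F$. We call the middle state of a corridor its *valve*. The entry states of room $i$ are the valves of $a_iv_{i1}$ and $a_iv_{i2}$.

Inner corridor states list their backward neighbor first. The states $a_i$ and $w_{ij}$ do the same and list the corridor to $v_{ij}$ in position $j+1$. The state $v_{ij}$ first lists its two backward corridors, in an order decided by an independent fair coin. All other orderings are fixed arbitrarily.

**Valves cannot be crossed backward:** The view at a valve contains only the $2r+1$ inner states of its corridor. If these have their initial values and $h(s_{start})=g(s_{goal})=F$, then the view also occurs in a perfectly informed path of $F$ edges. By Lemma 1, the method moves forward.

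Consider $G_0$ while some room is unentered. This observation and Lemma 3 give the following facts by simultaneous induction over the steps.

- The valves of $b_{ij}w_{ij}$, $w_{ij}z_2$, and $oz_4$ are never crossed backward, since these corridors have forward paths to the goal.
- The $b_{ij}$ and $o$ are never interior, so all g-values are initial.
- Neither $v_{ij}$ nor $e_{ij}$ is interior before the method reaches the valve of $a_iv_{ij}$. In particular, $h(s_{start})=F$.

Property (a) of Lemma 4 follows.

**The method cannot find the way back:** Suppose that room $i$ is entered at the valve of $a_iv_{ij}$, and that another room remains unentered. The coin of $v_{ij}$ is independent of the execution so far. Until $e_{ij}$ becomes interior, all values in the room are initial, so the valves of $a_iv_{ij}$ and $w_{ij}v_{ij}$ confine the method. Either it stays there forever, or it reaches the state $u$ at distance $r-1$ from $e_{ij}$ without having changed a value.

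Let $\alpha$ be the valve of $a_iv_{i,3-j}$ and $\omega$ the valve of $w_{ij}z_2$. Follow the method from $u$ until it reaches one of them. During this time $e_{i,3-j}$ is not interior. The corridor from the start to $a_i$ thus keeps its initial values, and its valve cannot be crossed backward. Neither can the valve of $b_{ij}w_{ij}$. All views therefore lie in the tree formed by $a_i$, $w_{ij}$, $v_{ij}$, $e_{ij}$, and the inner states of their seven corridors.

This tree has a reflection that exchanges $a_i$ with $w_{ij}$ and $\alpha$ with $\omega$. It fixes $u$ and preserves the initial values and all orderings, except that it reverses the coin of $v_{ij}$. Let $p_1$ and $p_2$ be the probabilities, starting from $u$, that the first of $\alpha,\omega$ to be reached lies on the side that $v_{ij}$ lists first and second, respectively. By the reflection, they do not depend on the coin. Hence $\alpha$ is reached first with probability at most $(p_1+p_2)/2\le1/2$.

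If the method reaches neither valve, it enters no further room. If it reaches $\omega$ first, it moves forward, and the valves around $z_2$ keep it out of all rooms for the rest of the trial. This is property (b). Lemma 4 gives an $i$, and then a fixed outcome of the coins, with $E[W]\ge(m-1)/4$. Since $C\ge FW$, both lower bounds follow.

**The bound on trials is tight:** Consider LRTA\* with lookahead $r$. It raises the interior h-values as far as consistency allows and moves to a neighbor whose h-value is smaller by one. It satisfies A1 and A2.

Call $s$ *critical* if $h(s)=d-sd(s)$. Consistency gives $h\ge d-sd$, so a raised state is never critical again. The start is critical, and a neighbor of a critical state whose h-value is smaller by one is also critical.

A suboptimal trial has a first step that raises the value of the current state $s$. This state is critical, and it is not the start, whose value is exact. After the preceding update, every interior state other than the goal had a neighbor with an h-value smaller by one. Follow such neighbors from $s$ until the path leaves that interior. It cannot reach the goal, since $h(s)$ would then be exact. It thus contains at least $r$ states, all critical. By consistency, raising $h(s)$ raises all of them. Hence at most $n/r$ trials are suboptimal. ∎

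## Methods with Memory

In this section, we let the method carry $M$ bits from step to step.

**One bit defeats the bounds on trials:** Update values as FALCONS does. Set the bit when an h-value changes outside of the start, and clear it on arrival at the start. Move like LRTA\*, with ties broken by the orderings, while the bit is clear. Move to a uniformly random neighbor other than the goal while it is set.

With unit costs and consistent integer values, the bit is set only finitely often, and each random walk returns to the start with probability one. The goal is reached only after an uninterrupted descent of cost $h(s_{start})$ from the start. This descent is a shortest path, and all later trials repeat it. Thus $W\le1$.

**A few bits do not close the gap in travel cost:** The next bound uses a counting argument of the kind used for graph exploration with bounded memory (Fraigniaud *et al.* 2005), applied to the glued trees of Childs, Farhi, and Gutmann (2002).

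**Theorem 5** *Let $k\ge M+3$. For every method with lookahead one and $M$ bits of memory that satisfies A1, there is a layered domain with maximum degree three and $d=2k+1$ in which the first trial takes more than $2^{k-M-3}$ moves with probability at least $1/4$. SLA\* needs at most $3d$ moves there.*

**Proof:** Identify the leaves of two complete binary trees of height $k$, and put the roots on levels $0$ and $2k$. Take two copies of this graph with fixed orderings. In each copy, join a uniformly random leaf to the start by a path of $k$ edges. Attach the goal to the root on level $2k$ of a random copy. Only two maximal forward paths leave the start, which gives the bound for SLA\*.

Until the method first arrives at a root, no value changes by Lemma 3, and no view depends on which copy has the goal. Hence the probability that it first arrives at a root of that copy is at most $1/2$.

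If it first arrives at a root of the other copy, it must find the attached leaf $\ell$ of this copy. Fix its subsequent random bits. Until it visits $\ell$, its moves are determined by the root and its memory, for which there are $2^{M+1}$ possibilities. In $2^{k-M-3}$ moves, these executions together visit at most a quarter of the $2^k$ leaves. This set of leaves can be defined in the unattached copy and is therefore independent of $\ell$. The probability that the method arrives in this copy and then finds $\ell$ within that many moves is thus at most $1/4$.

With the remaining probability of at least $1/4$, the trial is longer than $2^{k-M-3}$ moves. Some fixed choice of the domain attains this probability. ∎

## Discussion of Results and Future Work

Our results do not conflict with the measured speedups of FALCONS. They show that no memoryless rule with lookahead one that satisfies A1–A3 can turn such speedups into a guarantee, even for nearly perfect h-values. Methods that write additional data into states, such as eFALCONS (Furcy & Koenig 2001), and methods that commit to several moves at once are outside of our model.

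Two questions remain open. First, our domains use informed initial values, because these make the decoys look settled. We do not know whether a memoryless method can guarantee $o(n)$ trials from zero-initialized values. Second, Theorem 4 is tight when the h-value of the start is exact. For arbitrary consistent values, we have shown only that the best worst-case number of trials with lookahead $r$ lies between $\Omega(n/r)$ and $n$.

## Conclusions

We determined how far successor selection can speed up real-time search in the worst case. Among memoryless methods with lookahead one that satisfy A1–A3, the best possible number of trials in undirected domains with consistent values is $(1-o(1))n$, and LRTA\* attains it. A linear bound persists in gridworlds for methods with the h-updates of LRTA\*, and lookahead $r$ reduces the general bound by at most a factor of $O(r)$. Better guarantees for a given lookahead require a method that goes beyond this model, for example by remembering how it reached its current state.
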